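# On Optimal Variance Estimation for Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating the error variance in a single-index model (SIM). With $n$ observations, $2\le p\le n$ covariates and a link of smoothness $s>0$, the rate is
$$n^{-1/2}+\frac Dn+\Big(\frac D{n^2}\Big)^{\frac{2s}{4s+1}},\qquad D=p\log\frac{en}p .$$
One estimator attains it for all $s$, under a bounded conditional fourth moment and with no condition on the law of the covariates. Root-$n$ estimation is possible if and only if $p\log n=O(n^\kappa)$, where $\kappa=\min\{1/2,1-1/(4s)\}$. When $p\log n=o(n^\kappa)$, the estimator is asymptotically equivalent to the mean of the squared errors. The minimax rate over fixed designs is also obtained.

## 1 Introduction

Consider observations $(X_i,Y_i)$ from the single-index model
$$Y_i=g(\theta'X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
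where the link $g$ and the unit vector $\theta\in\mathbb R^p$ are unknown and the errors have conditional mean zero. The parameter of interest is the error variance $\sigma^2$.

Kulasekera and Lin (2006) estimate $\sigma^2$ by minimizing, over all directions, a weighted residual sum of squares or a weighted sum of squared differences. Their main theorems show that each minimum equals a weighted mean of the $\epsilon_i^2$ up to $o_p(n^{-1/2})$. They assume a fixed dimension, a twice differentiable link, a regular design on a bounded convex set, and a number of error moments that is at least eight and grows with $p$. For smooth links in fixed dimension, normal limits were also obtained by Xia, Tong and Li (1999) and by Wang, Xue, Zhu and Chong (2010).

Optimal rates are known when there is no index to estimate. For one covariate and an $s$-Hölder mean, the rate is $n^{-1/2}+n^{-2s}$ under an equispaced design (Wang, Brown, Cai and Levine 2008). It is $n^{-1/2}+n^{-4s/(4s+1)}$ under a random design (Shen, Gao, Witten and Han 2020). Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) treat unrestricted multivariate means, for which the root-$n$ rate needs $s\ge p/4$. For high-dimensional linear models see Verzelen and Gassiat (2018). We know of no earlier minimax result for $\sigma^2$ when both $g$ and $\theta$ are unknown.

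We show that the minimax rate in (1.1) under a random design is
$$r_n=n^{-1/2}+\frac Dn+\Big(\frac D{n^2}\Big)^{\frac{2s}{4s+1}},\qquad D=p\log\frac{en}p,\tag{1.2}$$
for every $s>0$ and uniformly in $2\le p\le n$. The upper and lower bounds agree up to constants. We also extend the expansion of Kulasekera and Lin, with equal weights, to arbitrary designs, four moments, every $s>1/4$, and growing $p$. The lower bound shows that the range of smoothness and the order of the dimension threshold cannot be improved.

Our first estimator sorts the data along a direction, cuts them into blocks, and minimizes a penalized within-block sum of squares. With only four moments, a search over directions can exploit a few large errors. The penalty prevents this and costs little at the true direction. Our second estimator is needed only for very rough links. It uses close pairs, as in Müller, Schick and Wefelmeyer (2003), Robins, Li, Tchetgen and van der Vaart (2008) and Shen et al. (2020). The idea of taking the minimum of a difference statistic over directions is that of Kulasekera and Lin.

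The lower bounds use the second moment method (Ingster and Suslina 2003). Even and periodic links are familiar hard cases for learning an index; see Song, Zadik and Bruna (2021) and Damian, Pillaud-Vivien, Lee and Bruna (2024). As in the latter paper, we expand a likelihood ratio in Hermite polynomials. The scale $p/n$ also appears as the signal strength needed to recover the index with a known link (Defilippis, Krzakala, Loureiro and Maillard 2026).

Section 2 defines the estimators and states the results. Section 3 contains the proofs.

## 2 Variance Estimators

Throughout, $2\le p\le n$, so that $p\le D\le\min(n,2p\log n)$. Put
$$\bar s=\min(s,\tfrac12),\qquad \kappa=1-\frac1{4\bar s},\qquad G_0(t)=\frac12+\frac{\arctan t}\pi .$$
Let $\psi(x)=\max\{-1,\min(x,1)\}$. For an integer $K\ge1$ let
$$D_K=p\log\frac{enK}p,\qquad \lambda_K=\min\{1,\sqrt{D_K/K}\},\qquad h_K=\frac{D_K}{\lambda_K}=\max\{D_K,\sqrt{KD_K}\}.$$
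The mean of a sequence $(x_i)$ over a set $b$ of indices is written $\bar x_b$. Unless stated otherwise, $c$ and $C$ are positive constants that depend at most on $s$ and on the constant $L$ below.

### 2.1 Block-type Estimator

#### 2.1.1 Construction

Let $I\subset\{1,\dots,n\}$ have at least two elements, and let $1\le K\le n$. Sort $I$ by $\alpha'X_i$, breaking ties by $i$. Cut the list into $\min(K,\lfloor|I|/2\rfloor)$ consecutive blocks whose sizes differ by at most one, with the larger blocks first. Call this ordered partition $\pi(I,\alpha,K)$, and let $\Pi_K(I)$ be the set of partitions obtained as $\alpha$ varies. Every block has at least two elements. The basic criterion is
$$S(\pi)=\sum_{b\in\pi}w_b\sum_{i\in b}(Y_i-\bar Y_b)^2,\qquad w_b=\frac{|b|}{|b|-1}.$$

Assign the observations independently and uniformly to three folds $I_1,I_2,I_3$. The first two folds give a pilot fit, which enters only the penalty.

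*Step 1.* For each $u=(K,\pi)$ with $1\le K\le n$ and $\pi\in\Pi_K(\{1,\dots,n\})$, put $\Delta_u=4D_K$ and
$$a_i^u=\psi\Big(\frac3{|b|}\sum_{j\in b\cap I_1}Y_j\Big),\qquad i\in b\in\pi .$$

*Step 2.* Let
$$t(u,v)=\sum_{i\in I_2}\psi\Big(\frac{(Y_i-a^u_i)^2-(Y_i-a_i^v)^2}{64}\Big).$$
Let $\hat u$ minimize $\Delta_u+\max_v\{t(u,v)-\Delta_v\}$, with ties broken by a fixed rule. The pilot values are $a_i=a_i^{\hat u}$, $i\in I_3$.

*Step 3.* For a partition $\pi$ of $I_3$ define
$$J_b=\frac1{|b|}\Big(\sum_{i\in b}Y_i^2-|b|\Big)_+^2,\qquad H(\pi)=\sum_{b\in\pi}\Big\{J_b+\sum_{i\in b}(a_i-\bar a_b)^2(1+Y_i^2)\Big\},$$
and let
$$T_3=\min_{1\le K\le n}\ \min_{\pi\in\Pi_K(I_3)}\big[S(\pi)+C_0\{\lambda_KH(\pi)+h_K\}\big].$$
Here $C_0$ is the absolute constant of Lemma 3.8. Set $T_3=0$ if $|I_3|<2$.

Permuting the folds cyclically gives $T_1,T_2,T_3$ and a pilot value $a_i$ for every $i$. The estimator is
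$$\hat\sigma_1^2=(T_1+T_2+T_3)/n .$$

Step 2 is a selection by robust pairwise comparisons, in the manner of Baraud, Birgé and Sart (2017), with a truncation of the kind used by Catoni (2012). Fan, Guo and Hao (2012) used rotated sample splits for variance estimation in linear models.

#### 2.1.2 Model Assumptions and Main Results

Let $\mathcal H(s,L)$ be the class of links $g=\varphi\circ G_0$ with $\varphi$ in the Hölder ball of order $s$ and radius $L>0$ on $[0,1]$. That is, with $k=\lceil s\rceil-1$, the functions $\varphi,\dots,\varphi^{(k)}$ are bounded by $L$, and $|\varphi^{(k)}(x)-\varphi^{(k)}(y)|\le L|x-y|^{s-k}$.

**(A1)** Given the design $\mathbf X=(X_1,\dots,X_n)$, which may be fixed or random, the $Y_i$ are independent, with $E(Y_i|\mathbf X)=g(\theta'X_i)$ and $E(Y_i^4|\mathbf X)\le1$.

**(A2)** For some unknown nondecreasing $G:\mathbb R\to[0,1]$ and all $t,u$,
$$|g(t)-g(u)|\le L|G(t)-G(u)|^{\bar s}.$$

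**(A3)** The pairs $(X_i,Y_i)$ are i.i.d., $\mathrm{Var}(\epsilon|X)=\sigma^2$, and $g\in\mathcal H(s,L)$.

**Remark 2.1.** Every $g\in\mathcal H(s,L)$ satisfies (A2) with $G=G_0$. Every link of bounded variation, continuous or not, satisfies (A2) with $s=1/2$. On a bounded interval, any $s$-Hölder link agrees with a member of $\mathcal H(s,L)$ for some $L$. For an unbounded index, the class also requires $g$ to level off at infinity.

The bound 1 in (A1) fixes the scale. If $E(Y_i^4|\mathbf X)\le M^4$, apply the method to $Y_i/M$ and multiply the result by $M^2$. Thus, for errors independent of the covariates and a bounded link, the moment requirement is $E\epsilon^4<\infty$.

**Theorem 2.2.** *Under (A1) and (A2), for any design and for homogeneous or heteroscedastic errors,*
$$E\Big|\hat\sigma_1^2-\frac1n\sum_{i=1}^n\epsilon_i^2\Big|\le C\Big\{n^{-2\bar s}+\frac Dn+\Big(\frac D{n^2}\Big)^{\frac{2\bar s}{4\bar s+1}}\Big\}.$$

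*Proof.* This is Lemma 3.9(i). □

In asymptotic statements $s$ and $L$ are fixed, while $p$ and the law of the data may depend on $n$.

**Corollary 2.3.** *Let (A1) and (A2) hold with $s>1/4$ and $p\log n=o(n^\kappa)$. Then*
$$\hat\sigma_1^2=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2}).\tag{2.1}$$
*Suppose further that the $\epsilon_i$ are independent with $E\epsilon_i^2=\sigma^2$, that the $\epsilon_i^4$ are uniformly integrable, and that $\tau^2=n^{-1}\sum\mathrm{Var}(\epsilon_i^2)$ is bounded away from zero. Put $\hat\tau^2=\{n^{-1}\sum(Y_i-a_i)^4-\hat\sigma_1^4\}_+$. Then $\hat\tau/\tau\to1$ in probability, and*
$$\sqrt n(\hat\sigma_1^2-\sigma^2)/\hat\tau\xrightarrow{\mathcal D}N(0,1).$$

*Proof.* Each term in the bound of Theorem 2.2 is $o(n^{-1/2})$, which gives (2.1). Let $e_i=g(\theta'X_i)-a_i$. Since $|e_i|\le2$, we have $|(Y_i-a_i)^4-\epsilon_i^4|\le C|e_i|(1+|\epsilon_i|^3)$. Given the design and the folds, $e_i$ is independent of $\epsilon_i$. Lemma 3.6 with $K=\lceil\sqrt n\rceil$ gives $n^{-1}\sum Ee_i^2\to0$. Hence $n^{-1}\sum\{(Y_i-a_i)^4-\epsilon_i^4\}=o_p(1)$. Uniform integrability gives the weak law for the $\epsilon_i^4$ and the Lindeberg condition for the $\epsilon_i^2$. □

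**Remark 2.4.** When the conditional second and fourth moments of $\epsilon$ are constant, both limiting variances of Kulasekera and Lin have the form $\mathrm{Var}(\epsilon^2)\,Ew^2/(Ew)^2$ for a weight $w=w(X)$. This is at least our $\tau^2=\mathrm{Var}(\epsilon^2)$. For normal errors, $\tau^2=2\sigma^4$ is the Cramér–Rao bound with $g$ and $\theta$ known.

If no bound $M$ is available, one can use $M_n\to\infty$, at the cost of a factor $M_n^2$ in Theorem 2.2 for large $n$. For example, $M_n=\log n$ preserves (2.1) when $p=O(n^{\kappa-\eta})$ for some $\eta>0$.

### 2.2 Pair-type Estimator and the Minimax Rate

For a unit vector $\alpha$ and an integer $K$ with $n\le K\le n^2$, place observation $i$ in cell $\lceil KG_0(\alpha'X_i)\rceil$. Within each cell, form disjoint pairs in increasing order of $i$, leaving at most one observation unused. Let $N=N(\alpha,K)$ be the total number of pairs. Define
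$$\hat\sigma_2^2=\min\Bigg[2,\ \min_{\alpha,K:\,N\ge1}\Big\{\frac1{2N}\sum_{\text{pairs }(i,j)}(Y_i-Y_j)^2+8\sqrt{\frac{p\log n}N}\Big\}\Bigg].$$
The final estimator is
$$\hat\sigma^2=\min(\hat\sigma_1^2,\hat\sigma_2^2).$$
It depends on neither $s$ nor $L$. Let $\mathcal P$ be the class of laws satisfying (A1) and (A3), with $\theta$ and the law of $X$ arbitrary. Infima over estimators $T$ include randomized estimators.

**Theorem 2.5.** *For all $s,L>0$ and $2\le p\le n$, with $r_n$ as in (1.2),*
$$c\,r_n\le\inf_T\sup_{\mathcal P}E|T-\sigma^2|\le\sup_{\mathcal P}E|\hat\sigma^2-\sigma^2|\le C\,r_n .$$
*Moreover:*

(i) *The lower bound holds with $X\sim N(0,I_p)$ and errors independent of $X$.*

(ii) *If the errors are also required to be normal, it holds with $\min(r_n,n^{-1/3})$ in place of $r_n$.*

(iii) *For fixed $p$ and large $n$, the normal design in (i) may be replaced by any given law with bounded density and bounded support. The constant $c$ then depends on that law.*

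*Proof.* The upper bound is Lemma 3.11, and the lower bounds are Lemma 3.15(i). □

**Corollary 2.6.** *The minimax risk over $\mathcal P$ is $O(n^{-1/2})$ if and only if $p\log n=O(n^\kappa)$. The same holds for the subclass with standard normal covariates and normal errors. If $p\log n=o(n^\kappa)$, then $P(\hat\sigma^2=\hat\sigma_1^2)\to1$ uniformly over $\mathcal P$, so that (2.1) holds for $\hat\sigma^2$.*

*Proof.* We have $r_n=O(n^{-1/2})$ exactly when $D=O(n^\kappa)$. This is equivalent to $p\log n=O(n^\kappa)$, because either condition gives $p=O(\sqrt n)$ and hence $D\asymp p\log n$. Theorem 2.5 now gives the first two claims. For the last, $\hat\sigma_1^2-\sigma^2=O_p(n^{-1/2})$ by Theorem 2.2, whereas $\sqrt n(\hat\sigma_2^2-\sigma^2)\to\infty$ in probability by Lemma 3.10(i). □

**Theorem 2.7.** *Consider all fixed designs and all laws satisfying (A1) with $g\in\mathcal H(s,L)$ and $E\epsilon_i^2=\sigma^2$. The minimax risk over this class is of exact order $r_n+n^{-2s}$, and $\hat\sigma_1^2$ attains this order.*

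*Proof.* The upper bound follows from Theorem 2.2, (3.1) and $E|n^{-1}\sum\epsilon_i^2-\sigma^2|\le4n^{-1/2}$. The lower bound is Lemma 3.15(ii). □

**Remark 2.8.** For fixed $p$ and $s\le1/4$, $r_n$ is of order $(\sqrt{\log n}/n)^{4s/(4s+1)}$. This is slower than the univariate rate of Shen et al. (2020). In particular, at $s=1/4$ an unknown index rules out the root-$n$ rate, already for $p=2$. For smooth links, the root-$n$ rate is lost once $p$ exceeds the order $\sqrt n/\log n$. In a linear model, by contrast, the usual residual mean square keeps that rate for all $p\le n/2$.

### 2.3 Applications

Under Corollary 2.3, the interval $\hat\sigma_1^2\pm z\hat\tau/\sqrt n$, with $z$ a normal quantile, has the nominal asymptotic coverage. The two-sample problem of Kulasekera and Lin can be treated in the same way. Suppose two independent samples each satisfy the corollary, and compute $\hat\sigma_1^2$ and $\hat\tau^2$ from each. If the error variances are equal, then
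$$\frac{\hat\sigma^2_{1,(1)}-\hat\sigma^2_{1,(2)}}{(\hat\tau_{(1)}^2/n_1+\hat\tau_{(2)}^2/n_2)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$
The two models may have different dimensions, designs and links.

These results concern statistical accuracy. The estimators search over $n^{O(p)}$ partitions and their constants are not optimized, so we make no claim about their practical performance.

## 3 Proofs

Section 3.1 collects general inequalities. Sections 3.2 and 3.3 treat $\hat\sigma_1^2$, Section 3.4 treats $\hat\sigma_2^2$, and Section 3.5 gives the lower bounds.

Write $m_i=g(\theta'X_i)$. By (A1), $|m_i|\le1$, and conditionally on the design $E\epsilon_i^2\le EY_i^2\le1$ and $E\epsilon_i^4\le16$. Put $K_0=(n^2/D)^{1/(4\bar s+1)}$. Then
$$K_0^{-2\bar s}=\frac{\sqrt{K_0D}}n=\Big(\frac D{n^2}\Big)^{\frac{2\bar s}{4\bar s+1}}\le r_n.\tag{3.1}$$
For $s>1/2$ the inequality follows from
$$(D/n^2)^{1/3}=(D/n)^{1/3}(n^{-1/2})^{2/3}\le D/n+n^{-1/2}.\tag{3.2}$$
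The sequence $\lambda_K$ is nonincreasing, and
$$\lambda_KK\le h_K,\qquad \lambda_K^{-1}\le\sqrt K\le h_K,\qquad e^{-D_K}\le(eK)^{-2}.\tag{3.3}$$

### 3.1 Some General Inequalities

The first lemma is an elementary version of known bounds for truncated and self-normalized sums (Catoni 2012; Bercu and Touati 2008).

**Lemma 3.1.** *If $EZ^2<\infty$, then $Ee^{\psi(Z)}\le\exp(EZ+EZ^2)$. If the $Z_i$ are independent with mean zero and finite variance, then $E\exp\sum(Z_i-Z_i^2-EZ_i^2)\le1$.*

*Proof.* For every real $x$, $e^{x-x^2}\le e^{\psi(x)}\le1+x+x^2$. Take expectations. □

**Lemma 3.2.** *Let $Y_1,\dots,Y_\ell$, $\ell\ge2$, be independent with $EY_i^4\le1$. Put $\epsilon_i=Y_i-EY_i$ and*
$$W=\frac1{\ell-1}\sum_{i\ne j}\epsilon_i\epsilon_j,\qquad J=\frac1\ell\Big(\sum_iY_i^2-\ell\Big)_+^2 .$$
*Then $EW=0$, $EW^2\le4$ and $EJ\le1$. For an absolute constant $C$ and all $0<t\le1/512$,*
$$E\exp(tW-1024t^2J)\le e^{Ct^2}.$$

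*Proof.* We have $EW^2\le2\ell/(\ell-1)\le4$ and $EJ\le\mathrm{Var}(\sum Y_i^2)/\ell\le1$. In each term of the expansion of $W^4$, an index occurs at most four times. A term has mean zero unless each of its indices occurs at least twice, which leaves $O(\ell^4)$ terms. Hence $EW^4\le C$.

Let $A=\sum\epsilon_i$ and $V=\sum\epsilon_i^2$. Since $W=(A^2-V)/(\ell-1)$ and $A^2\le\ell V$,
$$-2V/\ell\le W\le\min(V,2A^2/\ell).$$
Let $\Omega=\{V\le\ell/(64t)\}$. On $\Omega^c$ we have $V>8\ell$. The bound $V\le2\sum Y_i^2+2\ell$ then gives $\sum Y_i^2-\ell\ge V/4$, so that $1024tJ\ge64tV^2/\ell\ge V\ge W$. Therefore
$$tW-1024t^2J\le tW1_\Omega .$$
Moreover,
$$E(W1_\Omega)=-E(W1_{\Omega^c})\le128t\,E(V/\ell)^2\le Ct .$$

By Lemma 3.1, $E(e^{uA}1_\Omega)\le\exp\{u^2(\ell/(64t)+\ell)\}$ for every real $u$. With an independent standard normal $\zeta$, this gives
$$E(e^{2tW_+}1_\Omega)\le E(e^{4tA^2/\ell}1_\Omega)=E(e^{\zeta A\sqrt{8t/\ell}}1_\Omega)\le Ee^{\zeta^2(1/8+8t)}\le\sqrt2 .$$
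Finally, $e^x\le1+x+x^2e^{x_+}$ and the Cauchy–Schwarz inequality yield
$$Ee^{tW1_\Omega}\le1+Ct^2+t^2(\sqrt2\,EW^4)^{1/2}\le1+Ct^2.\qquad\square$$

**Lemma 3.3.** *Let $(U_j)$ and $(V_k)$ be finite families of jointly independent random elements. Let $\xi_{jk}(U_j,V_k)$ have mean zero in each argument when the other is fixed, and let $|\xi_{jk}|\le\omega_{jk}$. If the matrix $(\omega_{jk})$ has operator norm at most $1/6$, then*
$$E\exp\sum_{j,k}\xi_{jk}\le\exp\Big(16\sum_{j,k}\omega_{jk}^2\Big).$$

*Proof.* Symmetrize first in $j$ and then in $k$. This bounds the left side by $E\exp(\eta'A\tilde\eta)$, where $\eta,\tilde\eta$ are independent vectors of random signs and $A=(4\xi_{jk})$. Condition on $A$. Its singular values $d_i$ are at most $2/3$. Since $\cosh x\le e^{x^2/2}$, replacing first $\eta$ and then $\tilde\eta$ by standard normal vectors can only increase the expectation. The result is $\prod(1-d_i^2)^{-1/2}\le\exp\sum d_i^2\le\exp(16\sum\omega_{jk}^2)$. □

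**Lemma 3.4.** *Let $\theta,\tilde\theta$ be independent and uniform on the unit sphere of $\mathbb R^p$, and put $\Lambda=-\frac12\log\{1-(\theta'\tilde\theta)^2\}$. Then $Ee^{x(p-1)\Lambda}\le(1-x)^{-1}$ for $0\le x<1$.*

*Proof.* The density of $e^{-\Lambda}$ on $(0,1)$ is proportional to $u^{p-2}(1-u^2)^{-1/2}$. Substituting $u=yv$ in its integral over $(0,y)$ gives $P(e^{-\Lambda}\le y)\le y^{p-1}$. Thus $(p-1)\Lambda$ is stochastically smaller than a standard exponential variable. □

### 3.2 Technical Results

In this subsection and the next, we condition on the design and assume (A1) and (A2). Put
$$B(\pi)=\sum_{b\in\pi}\sum_{i\in b}(m_i-\bar m_b)^2,\qquad B_K=3L^2nK^{-2\bar s}.$$

**Lemma 3.5.** *For $|I|\ge2$ and $1\le K\le n$, we have $|\Pi_K(I)|\le e^{3D_K}$ and $B(\pi(I,\theta,K))\le B_K$.*

*Proof.* The count uses sample compression (Floyd and Warmuth 1995). We may assume there are at least two blocks. Put $z_i=(X_i',i)'\in\mathbb R^{p+1}$. For $\pi=\pi(I,\alpha,K)$ consider the constraints
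$$\beta'(z_j-z_i)\ge1\quad\text{whenever the block of $i$ precedes the block of $j$.}$$
A large multiple of $(\alpha',\eta)'$, with $\eta>0$ small, satisfies them. Let $\beta^*$ be the solution of smallest Euclidean norm. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, $\beta^*$ is a nonnegative combination of at most $p+1$ vectors $z_j-z_i$ from active constraints. It is therefore also the solution of smallest norm for any subsystem containing these constraints.

Record the indices that occur in these constraints, together with their block numbers. There are at most $2p+2\le3p$ of them. The constraints between recorded indices determine $\beta^*$. Sorting by $\beta^{*\prime}z_i$ then recovers $\pi$, because the block sizes are prescribed. Hence
$$|\Pi_K(I)|\le\sum_{j\le3p}\binom{nK}j\le\Big(\frac{nK}p\Big)^{3p}\Big(1+\frac p{nK}\Big)^{nK}\le e^{3D_K}.$$

For the second claim, every block has at most $3n/K$ elements. Let $u_b$ be the range of the values $G(\theta'X_i)$, $i\in b$. Then $\sum u_b\le1$ and $|m_i-\bar m_b|\le Lu_b^{\bar s}$ for $i\in b$. By concavity, $\sum u_b^{2\bar s}\le K^{1-2\bar s}$. □

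**Lemma 3.6.** *For every $1\le K\le n$, $E\sum_{i\in I_3}(m_i-a_i)^2\le C(B_K+K+D_K)$.*

*Proof.* Let $R_u=\sum_{i\notin I_1}(m_i-a_i^u)^2$. Condition on $I_1$ and its responses. For $i\notin I_1$, the variables
$$Z_i=1(i\in I_2)\{(Y_i-a_i^u)^2-(Y_i-a_i^v)^2\}/64$$
are independent. They satisfy
$$\sum EZ_i=\frac{R_u-R_v}{128},\qquad\sum EZ_i^2\le\sum\frac{(a_i^u-a_i^v)^2}{512}\le\frac{R_u+R_v}{256}.$$
By Lemma 3.1, $Ee^{t(u,v)}\le\exp\{(3R_u-R_v)/256\}$. Lemma 3.5 and (3.3) give $\sum_ue^{-\Delta_u}\le1$. A union bound therefore yields a variable $\Xi\ge0$ with $P(\Xi>x)\le e^{-x}$ such that
$$t(u,v)\le(3R_u-R_v)/256+\Delta_u+\Delta_v+\Xi\quad\text{for all }u,v.$$

Fix $u$. The criterion of Step 2 at $u$ is at most $3R_u/256+2\Delta_u+\Xi$. Since $t$ is antisymmetric, the criterion at $\hat u$ is at least
$$\Delta_{\hat u}-t(u,\hat u)-\Delta_u\ge(R_{\hat u}-3R_u)/256-2\Delta_u-\Xi .$$
It follows that $R_{\hat u}\le6R_u+1024\Delta_u+512\Xi$.

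Now remove the conditioning and take $u=(K,\pi(\{1,\dots,n\},\theta,K))$. The variable $3|b|^{-1}\sum_{j\in b\cap I_1}Y_j$ has mean $\bar m_b$ and variance at most $3/|b|$. Applying $\psi$ does not increase its distance from $m_i$. Thus $ER_u\le B_K+3K$, and the lemma follows. □

### 3.3 Decomposition of $S(\pi)$

In Lemmas 3.7 and 3.8 we also condition on the folds and on the responses outside $I=I_3$, and we assume $|I|\ge2$. Then $e_i=m_i-a_i$ is nonrandom for $i\in I$, with $|e_i|\le2$. Put $Q=\sum_Ie_i^2(1+Y_i^2)$.

For a partition $\pi$ of $I$, let $f_i=m_i-\bar m_b$ for $i\in b$. Let $W_b$ be the statistic of Lemma 3.2 for the block $b$. Expanding the squares gives
$$S(\pi)=\sum_I\epsilon_i^2-\sum_bW_b+2\sum_bw_b\sum_{i\in b}f_i\epsilon_i+\sum_bw_b\sum_{i\in b}f_i^2.\tag{3.4}$$

**Lemma 3.7.** *There is an absolute constant $C_1$ such that, for every $\pi\in\Pi_K(I)$ and $0<\lambda\le1$,*
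$$E\exp\Big[\frac\lambda{1024}\Big\{\sum_I\epsilon_i^2-S(\pi)-C_1\lambda\big(H(\pi)+Q+K\big)\Big\}\Big]\le1 .$$

*Proof.* Let $t=\lambda/512$ and define
$$F_1=t\sum_bW_b-1024t^2\sum_bJ_b-Ct^2K,$$
$$F_2=-2t\sum_bw_b\sum_{i\in b}f_i\epsilon_i-48t^2\sum_If_i^2(1+Y_i^2),$$
with $C$ from Lemma 3.2. That lemma and the independence of the blocks give $Ee^{F_1}\le1$. Lemma 3.1 gives $Ee^{F_2}\le1$, because $w_b\le2$ and $\epsilon_i^2+E\epsilon_i^2\le3(1+Y_i^2)$. Hence $Ee^{(F_1+F_2)/2}\le1$.

Using $|\bar e_b|\le2$ and $4(x-\ell)_+\le x_+^2/\ell$, we obtain
$$\bar e_b^2\sum_{i\in b}(1+Y_i^2)\le3|b|\bar e_b^2+4\Big(\sum_{i\in b}Y_i^2-2|b|\Big)_+\le3\sum_{i\in b}e_i^2+J_b .$$
Since $f_i=(a_i-\bar a_b)+e_i-\bar e_b$, it follows that
$$\sum_If_i^2(1+Y_i^2)\le3H(\pi)+12Q .$$
Also $\sum J_b\le H(\pi)$, and the last term of (3.4) is nonnegative. For a large absolute $C_1$, the exponent in the lemma is therefore at most $(F_1+F_2)/2$. □

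**Lemma 3.8.** *Take $C_0=C_1+4096$. For every $1\le K\le n$,*
$$E\Big(\sum_I\epsilon_i^2-T_3\Big)_+\le C\Big(\lambda_K\sum_Ie_i^2+h_K\Big),\tag{3.5}$$
$$E\Big(T_3-\sum_I\epsilon_i^2\Big)_+\le C\Big(B_K+\lambda_K\sum_Ie_i^2+h_K\Big).\tag{3.6}$$

*Proof.* For $1\le k\le n$ put $\mu_k=\min(\lambda_k,\lambda_K)$. Apply Lemma 3.7 with $\lambda=\mu_k$ to each of the at most $e^{3D_k}$ members of $\Pi_k(I)$. A union bound yields $\Xi_k\ge0$ with $P(\Xi_k>x)\le e^{-D_k-x}$ such that, for all $\pi\in\Pi_k(I)$,
$$\sum_I\epsilon_i^2-S(\pi)\le C_1\mu_k\{H(\pi)+Q+k\}+\frac{4096D_k+1024\Xi_k}{\mu_k}.$$
Here $\mu_kk\le h_k$. The ratio $D_k/\mu_k$ equals $h_k$ if $k\ge K$, and is at most $h_K$ if $k<K$. Subtracting the penalty and maximizing over $k$ and $\pi$ gives
$$\sum_I\epsilon_i^2-T_3\le C_1\lambda_KQ+4096h_K+1024\sum_k\Xi_k/\mu_k .$$
Now $EQ\le2\sum_Ie_i^2$, and by (3.3),
$$\sum_kE\Xi_k/\mu_k\le\sum_kk^{-2}(\sqrt k+\sqrt K)\le Ch_K.$$
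This proves (3.5).

For (3.6), evaluate the criterion at $\pi^*=\pi(I,\theta,K)$. By (3.4) and Lemmas 3.2 and 3.5,
$$E\Big|S(\pi^*)-\sum_I\epsilon_i^2\Big|\le2\sqrt K+4\sqrt{B_K}+2B_K,$$
$$EH(\pi^*)\le K+4B_K+4\sum_Ie_i^2 .$$
Now apply (3.3). □

**Lemma 3.9.** *Under (A1) and (A2),*

(i) $E|\hat\sigma_1^2-n^{-1}\sum\epsilon_i^2|\le C(n^{-2\bar s}+D/n+K_0^{-2\bar s})$;

(ii) $E(n^{-1}\sum\epsilon_i^2-\hat\sigma_1^2)_+\le Ch_n/n$.

*Proof.* A fold with fewer than two elements contributes at most $1/n$ to either expectation. By Lemma 3.6 and (3.3), $\lambda_KE\sum_{I_3}e_i^2\le C(B_K+h_K)$. Summing Lemma 3.8 over the folds, we find that the left side of (i) is at most $C(K^{-2\bar s}+h_K/n)$ for every $K\le n$. Choose
$$K=\big\lceil\min\{n,\ K_0,\ (n/D)^{1/(2\bar s)}\}\big\rceil .$$
Then $K\le2(n/p)^{1/(2\bar s)}$, so $D_K=D+p\log K\le CD$. Since also $K\le2K_0$, we get $h_K\le C(D+\sqrt{K_0D})$. Part (i) now follows from (3.1).

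For (ii), use (3.5) with $K=n$ and $\sum e_i^2\le4n$. □

### 3.4 Analysis of $\hat\sigma_2^2$ and $\hat\sigma^2$

**Lemma 3.10.** *Under (A1) and (A3),*

(i) *$\hat\sigma_2^2\ge\sigma^2+\min\{1,\sqrt{p\log n/n}\}$ with probability at least $1-n^{-4}$;*

(ii) *$E(\hat\sigma_2^2-\sigma^2)_+\le C(K^{-2\bar s}+\sqrt{Kp\log n}/n)$ for every integer $K$ with $n\le K\le n^2$.*

*Proof.* (i) Condition on the design. For a given $K$, the pairing is determined by the $n(K-1)$ indicators $1\{\alpha'X_i\le G_0^{-1}(k/K)\}$. Any $p+1$ vectors in $\mathbb R^p$ are linearly dependent, so no $p+1$ of these indicators take all $2^{p+1}$ joint values as $\alpha$ varies. By Sauer's lemma there are at most $\{n(K-1)+1\}^p\le n^{3p}$ pairings for each $K$. Hence there are at most $n^{4p}$ in all.

For one pairing, the variables $Z=(Y_i-Y_j)^2/2$ are independent and nonnegative, with $EZ\ge\sigma^2$ and $EZ^2\le4$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $Ee^{-u(Z-\sigma^2)}\le e^{2u^2}$ for $u\ge0$. Their average is therefore below $\sigma^2-x$ with probability at most $e^{-Nx^2/8}$. Take $x=7\sqrt{p\log n/N}$ and use a union bound, together with $N\le n$ and $\sigma^2\le1$.

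(ii) Take $\alpha=\theta$, and let $F$ be $n$ minus the number of occupied cells. Then $N\ge F/2$. If the cell probabilities are $P_1,\dots,P_K$, convexity gives
$$EF=\sum_k\{nP_k-1+(1-P_k)^n\}\ge n-K+K\Big(1-\frac1K\Big)^n\ge\frac{\binom n2}K-\frac{\binom n3}{K^2}\ge\frac{n^2}{6K}.$$
Deleting an observation lowers $F$ by one if it shares its cell, and otherwise leaves $F$ unchanged. At most $2F$ observations share their cells. The Efron–Stein inequality thus gives $\mathrm{Var}F\le2EF$. By Chebyshev's inequality, $N\ge n^2/(24K)$ except with probability at most $48K/n^2$.

Given a design with $N\ge n^2/(24K)$, the average of the $Z$'s has bias at most $L^2K^{-2\bar s}$ and standard deviation at most $2/\sqrt N$. On the exceptional event use $\hat\sigma_2^2\le2$ and $K/n^2\le\sqrt K/n$. □

**Lemma 3.11.** *Under (A1) and (A3), $E|\hat\sigma^2-\sigma^2|\le Cr_n$.*

*Proof.* We have $E|n^{-1}\sum\epsilon_i^2-\sigma^2|\le4n^{-1/2}$. Lemma 3.10(i) gives $E(\sigma^2-\hat\sigma_2^2)_+\le n^{-4}$.

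If $K_0\le n$, then $n^{-2\bar s}\le K_0^{-2\bar s}\le r_n$. The claim follows from Lemma 3.9(i) and
$$|\hat\sigma^2-\sigma^2|\le|\hat\sigma_1^2-\sigma^2|+(\sigma^2-\hat\sigma_2^2)_+ .$$

If $K_0>n$, then $p\le D<n^{1-4\bar s}$. Hence $D\ge4\bar s\,p\log n$, and $D_n\le3p\log n\le CD$. In this case use
$$|\hat\sigma^2-\sigma^2|\le(\sigma^2-\hat\sigma_1^2)_++(\sigma^2-\hat\sigma_2^2)_++(\hat\sigma_2^2-\sigma^2)_+ .$$
The first term has mean at most $Cr_n$ by Lemma 3.9(ii), because $h_n/n\le C\sqrt{D/n}\le C\sqrt{K_0D}/n$. So does the third, by Lemma 3.10(ii) with $K=\lceil K_0\rceil$ and (3.1). □

### 3.5 Lower Bounds

Let $0<\delta\le\min(1/4,L)$, and let $\nu$ be a law on $[-\delta,\delta]$ with mean $\mu$ and variance $v$. Write $q_a$ for the $N(a,1/4)$ density and $q_\nu=\int q_a\,\nu(da)$. For $a,b\in[-\delta,\delta]$ put
$$\chi(a,b)=\int\frac{(q_a-q_\nu)(q_b-q_\nu)}{q_\nu}.$$
By convexity, $\chi(a,a)\le\int(e^{4(a-b)^2}-1)\,\nu(db)\le32\delta^2$. Hence
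$$|\chi(a,b)|\le32\delta^2,\qquad\int\chi(a,b)\,\nu(db)=0.\tag{3.7}$$

**Lemma 3.12.** *Fix a design law $P_X$. Let $m(x)=g(\theta'x)$ be random, with $g\in\mathcal H(s,L)$ and $|g|\le\delta$. Let $\tilde m$ be an independent copy, and put $\Gamma=\int\chi(m(x),\tilde m(x))\,P_X(dx)$. Suppose that*
$$Ee^{n\Gamma}\le5/4.\tag{3.8}$$
*Then every estimator has risk at least $v/8$ in the worst case over laws in $\mathcal P$ with design $P_X$ and errors independent of $X$. If $n\delta^6$ is below a small absolute constant, the errors can be taken normal.*

*Proof.* Under the alternatives, $Y=m(X)+\epsilon$ with $\epsilon\sim N(0,1/4)$. Under the null law, $Y$ is independent of $X$ and has density $q_\nu$. The null link is the constant $\mu$, and the null error variance is $1/4+v$. All these laws belong to $\mathcal P$.

The likelihood ratio of the mixed alternative has second moment $E(1+\Gamma)^n\le5/4$ under the null law. The total variation distance is therefore at most $1/4$. Whenever this distance is at most $1/2$, any estimator errs by at least $v/2$ with probability at least $1/4$ under one of the two hypotheses. This proves the first claim.

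For the second, replace $q_\nu$ by the $N(\mu,1/4+v)$ density $q^*$. Both densities are location mixtures of $q_\mu$, with centered shifts $Z_1$ and $Z_2$ of variance $v\le\delta^2$. Here $|Z_1|\le2\delta$, and $Z_2$ is normal, so $(EZ_2^j)^2\le j!\,v^j$. Since $\int q_{\mu+x}q_{\mu+y}/q_\mu=e^{4xy}$ and $q^*\ge q_\mu/2$,
$$\int\frac{(q_\nu-q^*)^2}{q^*}\le2\sum_{j\ge3}\frac{4^j(EZ_1^j-EZ_2^j)^2}{j!}\le C\delta^6 .$$
For small $n\delta^6$, the two null laws of the sample are thus within $1/4$ in total variation. The new null law also belongs to $\mathcal P$, and the same argument applies. □

The next lemma assumes that, for all orthonormal $\alpha,\beta$,
$$(\alpha'X,\beta'X)\text{ has a density bounded by }A(1+x^2+y^2)^{-2}.\tag{3.9}$$
This holds for $N(0,I_p)$ with an absolute constant $A$. It also holds, for some $A$, for any law with bounded density and bounded support. The random link below has the same marginal law at every point, which allows the null errors to be independent of $X$.

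**Lemma 3.13.** *Assume (3.9), $s\le1/2$ and $K_0\ge D$. There is $c=c(s,L,A)>0$ such that, whenever $\delta^2\le cK_0^{-2s}$, the hypotheses of Lemma 3.12 can be met with $v=\delta^2/2$.*

*Proof.* Constants in this proof may depend on $A$. Put $K=\lceil K_0\rceil$, and let $U_0,\dots,U_K$ be independent and uniform on $[0,1)$. With $\langle\cdot\rangle$ denoting the fractional part, define
$$\varphi\Big(\frac{j-1+x}K\Big)=\delta\cos\big\{2\pi(U_{j-1}+x\langle U_j-U_{j-1}\rangle)\big\},\qquad0\le x\le1,\quad1\le j\le K.\tag{3.10}$$
This function is continuous, and
$$|\varphi(x)-\varphi(y)|\le\delta\min(2,2\pi K|x-y|)\le2\pi\delta K^s|x-y|^s .$$
Thus $g=\varphi\circ G_0\in\mathcal H(s,L)$ for small $c$. Since $\langle U_j-U_{j-1}\rangle$ is independent of $U_{j-1}$, every value $\varphi(x)$ has the law of $\delta\cos(2\pi U_0)$. Take this law as $\nu$. Take $\theta$ uniform on the sphere and independent of $\varphi$.

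Condition on $\theta,\tilde\theta$, and let $\Lambda$ be as in Lemma 3.4. By (3.9), the density of $(\theta'X,\tilde\theta'X)$ at $(z,\tilde z)$ is at most $Ae^\Lambda/\{(1+z^2)(1+\tilde z^2)\}$. Each marginal density is at most $C/(1+z^2)$. Let $P_{jk}$ be the probability of the event
$$\lceil KG_0(\theta'X)\rceil=j,\qquad\lceil KG_0(\tilde\theta'X)\rceil=k.$$
The matrix $(P_{jk})$ has entries at most $Ce^\Lambda/K^2$, and row and column sums at most $C/K$. Its operator norm is therefore at most $C/K$, and
$$\sum P_{jk}^2\le\max P_{jk}\le\frac CK\min(1,e^\Lambda/K).$$

Write $\Gamma=\sum\Gamma_{jk}$, where $\Gamma_{jk}$ is the integral over this event. The term $\Gamma_{jk}$ depends only on $(U_{j-1},U_j)$ and $(\tilde U_{k-1},\tilde U_k)$. By (3.7), it has mean zero in each of these pairs, and $|\Gamma_{jk}|\le32\delta^2P_{jk}$.

Split $\Gamma$ into four sums $\Gamma^{(l)}$ according to the parities of $j$ and $k$. By convexity, $e^{n\Gamma}\le\frac14\sum_le^{4n\Gamma^{(l)}}$. Within each sum the pairs are independent. Also $n^2\delta^4/K\le c^2D$, which gives $n\delta^2/K\le c$ because $K\ge D$. For small $c$, Lemma 3.3 therefore applies with $\omega_{jk}=128n\delta^2P_{jk}$, and
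$$E(e^{n\Gamma}\mid\theta,\tilde\theta)\le\exp\{Cc^2D\min(1,e^\Lambda/K)\}.$$

Convexity of the exponential on $[0,\log K]$ gives $\min(1,e^\Lambda/K)\le1/K+\Lambda/\log K$. Since $\log K\ge\frac13\log n$, we have $D/\log K\le12(p-1)$. The exponent is thus at most $Cc^2\{1+12(p-1)\Lambda\}$. For small $c$, Lemma 3.4 gives (3.8). □

**Lemma 3.14.** *Let $X\sim N(0,I_p)$ and $s>0$. There are $c,c'>0$ such that, whenever $\delta^2\le cD/n$, the hypotheses of Lemma 3.12 can be met with $v\ge c'\delta^2$.*

*Proof.* Let $K=\lceil(en/p)^{1/(4s)}\rceil\ge2$ and
$$g(t)=\delta\cos\{2\pi KG_0(t)\}.$$
Since $D/n=(p/n)\log(en/p)$, we have $\delta^2K^{2s}\le Cc$. Hence $g\in\mathcal H(s,L)$ for small $c$. The function $g$ is even, because $G_0(-t)=1-G_0(t)$.

Take $\theta$ uniform on the sphere, and let $\nu$ be the law of $g(Z)$ with $Z\sim N(0,1)$. The density of $G_0(Z)$ is bounded below on $[1/4,3/4]$. This interval contains full periods of $\cos(2\pi Kx)$ of total length at least $1/4$. Hence $v\ge c'\delta^2$.

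We have $\Gamma=\Gamma(\rho)=E\chi(g(Z),g(\tilde Z))$, where $Z,\tilde Z$ are standard normal with correlation $\rho=\theta'\tilde\theta$. Expand the even function $z\mapsto q_{g(z)}(y)$ in Hermite polynomials. Mehler's formula gives
$$\Gamma(\rho)=\int\frac{\mathrm{Cov}\{q_{g(Z)}(y),q_{g(\tilde Z)}(y)\}}{q_\nu(y)}\,dy=\sum_{j\ge1}\gamma_j\rho^{2j},\qquad\gamma_j\ge0.\tag{3.11}$$

We first bound $\Gamma$ at $\rho_0=(1-1/K)^{1/2}$. Given $Z$, the variable $\tilde Z$ then has the $N(\rho_0Z,1/K)$ density, say $f$. The conditional density of $KG_0(\tilde Z)$ at the point $KG_0(t)$ is $\pi(1+t^2)f(t)/K$. The total variation of this function is at most
$$\frac\pi K\int\{2|t|f(t)+(1+t^2)|f'(t)|\}\,dt\le\frac{C(1+Z^2)}{\sqrt K}.$$
For any density $d$, the periodized density $\sum_jd(x+j)$ differs from 1 by at most the total variation of $d$. Put $\bar\chi(a)=\int_0^1\chi(a,\delta\cos2\pi x)\,dx$. Then, for all $|a|\le\delta$,
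$$\big|E\{\chi(a,g(\tilde Z))\mid Z\}-\bar\chi(a)\big|\le C\delta^2(1+Z^2)/\sqrt K .$$
Averaging over $Z$ with $a$ fixed, and using (3.7), gives $|\bar\chi(a)|\le C\delta^2/\sqrt K$. Setting $a=g(Z)$ and averaging then gives $\Gamma(\rho_0)\le C\delta^2/\sqrt K$.

If $|\rho|\le\rho_0$, then (3.11) gives $\Gamma(\rho)\le2\rho^2\Gamma(\rho_0)$, and $\rho^2\le2\Lambda$. If $|\rho|>\rho_0$, then $\Gamma(\rho)\le32\delta^2$ and $2\Lambda>\log K$. Since $\sqrt K\ge\log K\ge D/(4sp)$, in both cases
$$n\Gamma\le Cn\delta^2\Lambda/\log K\le Cc(p-1)\Lambda .$$
For small $c$, Lemma 3.4 gives (3.8). □

**Lemma 3.15.** (i) *The lower bounds of Theorem 2.5 hold.* (ii) *The minimax risk in Theorem 2.7 is at least $c(r_n+n^{-2s})$.*

*Proof.* (i) It suffices to bound the risk below by a multiple of each term of $r_n$.

For the first term, take $g=0$ and normal errors of variance $1/4$ or $1/4+cn^{-1/2}$. The Kullback–Leibler divergence between the two samples is $O(c^2)$, so the two-point bound applies for any design.

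Lemmas 3.12 and 3.14 give the term $D/n$.

Lemmas 3.12 and 3.13 give the third term when $s\le1/2$ and $K_0\ge D$. Otherwise the third term is at most $D/n+n^{-1/2}$, by (3.1) and (3.2). This proves Theorem 2.5(i).

For Theorem 2.5(ii), reduce $\delta^2$ in both constructions, if necessary, to $cn^{-1/3}$. For Theorem 2.5(iii), note that with $p$ fixed and $n$ large we have $D/n\le n^{-1/2}$ and $K_0\ge D$. Lemma 3.14 is then not needed.

(ii) Given the covariates, every law in $\mathcal P$ belongs to the fixed design class. The worst-case risk over that class is thus at least $cr_n$.

The term $n^{-2s}$ matters only for $s<1/4$. Fix $\theta$, put $K=n+1$, and choose a design with $G_0(\theta'X_i)=i/K$. Use the link (3.10) with $\delta=cK^{-s}$ and $N(0,1/4)$ errors. The means $\delta\cos(2\pi U_i)$ are i.i.d. with law $\nu$. The mixture therefore equals the null law with link zero and error density $q_\nu$. The error variances differ by $\delta^2/2$, so the risk is at least $cn^{-2s}$. □
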